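# Long-step inertial projection and contraction algorithms for monotone Lipschitz variational inequalities: optimal dependence on the circulation

Claude

*Autonomous unpublished manuscript*

**Abstract** Dong, Cho, Zhong and Rassias proved that their inertial projection and contraction algorithm converges weakly for a solvable variational inequality with a monotone $L$-Lipschitz mapping $f$, provided the step size is below $1/L$. We extend the algorithm by a predictor that works for every step size and uses only values of $f$ and projections. Under the usual coupling of inertia and relaxation, weak convergence then holds for all step sizes bounded away from zero. With doubling step sizes, once the first iteration is complete, the residual after $N$ evaluations of $f$ is $O(LD/N^2+\sqrt{LM}\,D/N)$. Here $D$ is the initial distance to the solution set, and $M\in[0,L]$ bounds the circulation of $f$ around triangles. The algorithm needs no upper bound on $L$, $M$ or $D$, and no splitting of $f$. Its rate is never worse in order than the best known general rate $O(LD/N)$, and is better when $M\ll L$. In infinite dimensions, we prove a matching lower bound, for every $M$, for deterministic methods that access $f$ only through its values.

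**Keywords** Variational inequality · Projection and contraction algorithm · Inertial type algorithm · Circulation · Oracle complexity

**Mathematics Subject Classification** 47J20 · 65K15 · 90C60

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $f:H\to H$. We study the variational inequality of finding $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

Its solution set is $SOL(C,f)$. The accuracy of $y\in C$ is measured by the residual

$$R(y):=\operatorname{dist}\big(0,f(y)+N_C(y)\big),$$

where $N_C$ is the normal cone. For $C=H$ this is $\|f(y)\|$. We write $D$ for the distance from the starting point to $SOL(C,f)$ and $N$ for the number of evaluations of $f$.

Suppose that $f$ is monotone and $L$-Lipschitz. The extragradient method [1] solves (1) with two projections per iteration, and the projection and contraction method [2,3] with one. Dong, Cho, Zhong and Rassias [4] added inertia to the latter:

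$$\begin{cases}w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ y^k=P_C(w^k-\tau f(w^k)),\\ d^k=(w^k-y^k)-\tau(f(w^k)-f(y^k)),\\ x^{k+1}=w^k-\gamma\beta_kd^k,\qquad \beta_k=\langle w^k-y^k,d^k\rangle/\|d^k\|^2.\end{cases}\tag{2}$$

Their main result [4, Theorem 3.1] gives weak convergence to a solution, if one exists. It requires $\tau<1/L$, a nondecreasing sequence $0=\alpha_1\le\alpha_k\le\alpha<1$, and a bound on $\gamma$ in terms of $\alpha$. It gives no rate. The authors also recall the question, raised in [5], of how inertia should be chosen to accelerate convergence.

Much more is now known. For relaxed inertial proximal-type methods, Attouch and Cabot [6] and Alves and Marcavillaca [7] obtained the range

$$0<\gamma<\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.\tag{3}$$

Line searches and adaptive steps remove the need to know $L$; see [8–10] for recent work. Anchored methods reach the residual $O(LD/N)$ [11–13], and momentum methods with a correction term give $o(1/N)$ together with convergence of the iterates [14,15]. The order $LD/N$ is optimal over all monotone $L$-Lipschitz mappings [11]. If $f$ is known to be a gradient, however, the residual $O(LD/N^2)$ is attainable; see [16].

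The results we know between these two cases need more structure or have a narrower scope.

- Chen, Lan and Ouyang [17] treat $f=\nabla\psi+B$, with $\psi$ convex and $B$ monotone and $M$-Lipschitz. They obtain a gap of order $L/N^2+M/N$ by evaluating $\nabla\psi$ and $B$ separately, at different points.
- Wang and Li [18] treat convex–concave saddle problems whose mixed derivative is bounded by $M$. Up to logarithmic factors, they reach a duality gap $\varepsilon$ with $\sqrt{L/\varepsilon}+\sqrt{LM}/\varepsilon$ gradient evaluations, by minimizing alternately over the two blocks. This is the earlier bound closest to ours.
- Azizian et al. [19] obtain acceleration from the shape of the spectrum of the Jacobian, for linear problems or locally.
- Ochoa, Abdelgalil and Poveda [20] show in continuous time that a small nonconservative term can destabilize Nesterov's dynamics, and that restarts restore stability.

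In this paper we attach to $f$ a number $M\in[0,L]$, its *circulation constant* (Definition 2.1). It vanishes for gradients and, for smooth $f$, is at most the largest norm of the skew part of the Jacobian. We keep the first and last lines of (2) and supply a predictor $(y^k,d^k)$ for an arbitrary step size. For solvable problems with $f$ monotone on $C$ and $L$-Lipschitz on $H$, we prove the following.

1. The extended algorithm converges weakly for nondecreasing inertia satisfying (3) and all step sizes bounded away from zero (Theorem 3.1). This contains [4, Theorem 3.1].
2. With doubling step sizes, after the first iteration, its residual is
$$O\Big(\frac{LD}{N^2}+\frac{\sqrt{LM}\,D}{N}\Big),\tag{4}$$
with no logarithmic factor (Theorem 4.1). The only input about $f$, besides its values, is a positive lower estimate of $L$.
3. In infinite dimensions, no deterministic method using only values of $f$ improves the worst-case order (4), for any $M\in[0,L]$ (Theorem 5.1).

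Several tools are borrowed. The predictor combines Nesterov's acceleration [21] in the form of Monteiro and Svaiter [22], recursive regularization [23,16], and the anchoring of [11,12]; see also [24] for anchored extra-proximal schemes. The outer iteration is a hybrid projection-proximal method [25,26], and the lower bound uses Nemirovsky's reduction to polynomials [27].

To our knowledge, the bound (4) for general monotone mappings and its optimality are new. The main step is Lemma 3.1, which shows that acceleration survives without a potential when the regularization dominates the circulation.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and put $A:=f+N_C$, with $A(x)=\emptyset$ for $x\notin C$. Recall that $y=P_C(x)$ if and only if $x-y\in N_C(y)$.

**Lemma 2.1** ([28,29]) *Let $f$ be monotone and continuous on $C$. Then $A$ is maximal monotone, and $SOL(C,f)=A^{-1}(0)$ is closed and convex. If $v^k\in A(y^k)$, $y^k\rightharpoonup y$ and $v^k\to0$, then $0\in A(y)$. For $\mu>0$ and $c\in H$, the operator $A+\mu(\cdot-c)$ has exactly one zero.*

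**Lemma 2.2** ([30]) *Let $\varphi_k,\delta_k\ge0$ satisfy $\varphi_{k+1}\le\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1})+\delta_k$, where $\sum_k\delta_k<\infty$ and $0\le\alpha_k\le\alpha<1$. Then $\{\varphi_k\}$ converges.*

**Lemma 2.3** (Opial; see [29]) *Let $\emptyset\ne S\subseteq H$. If $\lim_k\|x^k-x\|$ exists for every $x\in S$, and every weak sequential cluster point of $\{x^k\}$ lies in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

**Lemma 2.4** (Markov and Bernstein; see [31, Chapter 4]) *Let $P$ be a complex polynomial of degree at most $n$ with $|P|\le1$ on $[-1,1]$. Then $|P'|\le n^2$ on $[-1,1]$, and $|P(\zeta)|\le(|\zeta|+|\zeta^2-1|^{1/2})^n$ for all $\zeta\in\mathbb C$.*

For a continuous mapping $g:H\to H$, put

$$I_g(a,b):=\int_0^1\langle g(a+t(b-a)),b-a\rangle\,dt=-I_g(b,a).$$

**Definition 2.1** The *circulation constant* of $f$ on $C$ is the least $M\ge0$ such that

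$$|I_f(a,b)+I_f(b,c)+I_f(c,a)|\le M\|b-a\|\,\|c-a\|,\quad\forall a,b,c\in C.\tag{5}$$

Adding a continuous gradient to $f$ does not change the left side of (5).

**Lemma 2.5** *(i) If $f$ is $L$-Lipschitz, then $M\le L$. More generally, $M\le M'$ whenever $f-\nabla\psi$ is $M'$-Lipschitz for some $C^1$ function $\psi$.*

*(ii) If $f$ is $C^1$, then $M\le\frac12\sup_{x\in C}\|f'(x)-f'(x)^*\|$.*

*Proof* Put $u=b-a$ and $v=c-a$, and define

$$F(s,t)=\langle f(a+su+tv),u\rangle,\qquad G(s,t)=\langle f(a+su+tv),v\rangle.$$

Green's formula holds for Lipschitz functions. It shows that the sum in (5) is the integral of $\partial_sG-\partial_tF$ over the triangle $\{s,t\ge0,\ s+t\le1\}$, whose area is $1/2$.

In (i), both derivatives are bounded almost everywhere by $L\|u\|\|v\|$. The same argument applies to $f-\nabla\psi$. In (ii), the integrand equals $\langle(f'-f'^*)u,v\rangle$. □

For example, if $f=(\nabla_1\Psi,-\nabla_2\Psi)$ for a $C^2$ saddle function $\Psi$, then $M\le\sup\|\nabla^2_{12}\Psi\|$.

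## 3 The long-step inertial projection and contraction algorithm

In this section we construct the predictor, bound its cost, and prove convergence of the resulting algorithm.

A *regularization of modulus $\mu>0$* is a mapping $h=f+\mu(\cdot-c)$ with $c\in H$. Adding $\mu'(\cdot-c')$ to it gives a regularization of modulus $\mu+\mu'$. Every regularization has circulation constant $M$.

Fix $\sigma\in(0,1)$ and $L_0>0$. The procedures below share an estimate $\ell$ of the Lipschitz constant, initially $\ell=L_0$. At specified pairs of points they apply the test

$$\|f(a)-f(b)\|\le\ell\|a-b\|.\tag{6}$$

If the test fails, the current call of Procedure 3.2 is *abandoned*, $\ell$ is doubled, and the call is repeated with the same input. A call in which no test fails is *completed*.

**Procedure 3.1** (inertial pass) *The input is a regularization $h$ of modulus $\mu$ and a point $z_0\in H$. Put*

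$$s=\frac1{2(\ell+\mu)},\qquad n=\big\lceil60\sqrt{1+\ell/\mu}\,\big\rceil,\qquad y_0=z_0.$$

*For $i=1,\dots,n$, compute*

$$\begin{cases}w_i=y_{i-1}+\frac2{i+1}(z_{i-1}-y_{i-1}),\\ y_i=P_C(w_i-sh(w_i)),\\ d_i=(w_i-y_i)-s(h(w_i)-h(y_i)),\\ z_i=z_{i-1}-\frac i2d_i,\end{cases}\tag{7}$$

*and apply (6) to $(w_i,y_i)$. Return $y_n$.*

**Procedure 3.2** (chain of passes) *The input is a regularization $h$ of modulus $\mu$ and a point $p\in H$. Put $h_0=h$, $p_0=p$ and $\mu_j=2^j\mu$. Let $m$ be the least positive integer with $\mu_m\ge2\ell$.*

*For $j=0,\dots,m-1$, let $p_{j+1}$ be the output of Procedure 3.1 for $(h_j,p_j)$, and put $h_{j+1}=h_j+\mu_j(\cdot-p_{j+1})$. Then compute*

$$y=P_C\Big(p_m-\frac{h_m(p_m)}{\mu_m}\Big),\qquad e=f(y)-f(p_m)-\sum_{j=1}^m\mu_{j-1}(y-p_j).\tag{8}$$

*Apply (6) to $(p_m,y)$ and return $(y,e)$.*

**Procedure 3.3** (predictor) *The input is $w\in H$ and $\tau>0$.*

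*Step 1. Compute $y=P_C(w-\tau f(w))$ and $d=(w-y)-\tau(f(w)-f(y))$. If*

$$\|d-(w-y)\|\le\sigma\|w-y\|,\tag{9}$$

*return $(y,d)$. Otherwise set $\lambda=\tau$ and $(\Lambda,y,u)=(0,w,0)$.*

*Step 2. Put*

$$\Lambda'=\Lambda+\lambda,\qquad c=w+\frac{\Lambda}{\Lambda'}(y-w),\qquad p=c-\frac{\lambda\Lambda}{\Lambda'}u.$$

*Let $(y',e)$ be the output of Procedure 3.2 for $h=f+\frac1\tau(\cdot-w)+\frac1\lambda(\cdot-c)$ and $p$. If*

$$\lambda\|e\|\le\|y'-p\|,\tag{10}$$

*accept the call and replace $(\Lambda,y,u)$ by $(\Lambda',y',e+(c-y')/\lambda)$. Otherwise reject it and halve $\lambda$.*

*Step 3. If $\Lambda<2\tau/\sigma$, go to Step 2. Otherwise return $y$ and $d=\tau u+w-y$.*

**Algorithm 3.1** *Take $x^0,x^1\in H$ and step sizes $\tau_k>0$. Let $\{\alpha_k\}$ be nondecreasing with $0=\alpha_1\le\alpha_k\le\alpha<1$, and let $\gamma$ satisfy (3). For $k\ge1$, compute*

$$\begin{cases}w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ (y^k,d^k)=\text{the output of Procedure 3.3 for }(w^k,\tau_k),\\ x^{k+1}=w^k-\gamma\beta_kd^k,\end{cases}\tag{11}$$

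*where $\beta_k=\langle w^k-y^k,d^k\rangle/\|d^k\|^2$ if $d^k\ne0$, and $\beta_k=0$ otherwise.*

The analysis uses three conditions.

**Condition 3.1** $SOL(C,f)\ne\emptyset$. We put $D=\operatorname{dist}(x^1,SOL(C,f))$.

**Condition 3.2** $f$ is monotone on $C$.

**Condition 3.3** $f$ is $L$-Lipschitz on $H$, where $L\ge L_0$.

The inequality $L\ge L_0$ can always be arranged by enlarging $L$. It holds automatically if $L_0$ is a nonzero quotient $\|f(a)-f(b)\|/\|a-b\|$. The test (6) can fail only when $\ell<L$. Hence only finitely many calls are abandoned, and $\ell\le2L$ throughout.

For a regularization $h$, let $x_h$ denote the zero of $h+N_C$. The next lemma replaces the missing objective function by the integral of $h$ along segments starting at $x_h$. This integral appears only in the proof.

**Lemma 3.1** *Assume Conditions 3.2 and 3.3. If $\mu\ge100M$ and no test fails in Procedure 3.1, then*

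$$\|y_n-x_h\|\le\tfrac1{20}\|z_0-x_h\|.$$

*Proof* Let $a,b\in C$ and $v\in h(a)+N_C(a)$. Strong monotonicity of $h$ on the segment $[a,b]$ gives

$$I_h(a,b)\ge\langle h(a),b-a\rangle+\frac\mu2\|b-a\|^2\ge\langle v,b-a\rangle+\frac\mu2\|b-a\|^2.\tag{12}$$

Define $\Phi(y)=I_h(x_h,y)$. For $i\ge1$ put

$$v_i=d_i/s,\qquad\rho_i=\|y_i-x_h\|,\qquad\delta_i=\|y_i-w_i\|.$$

By (7), $v_i\in h(y_i)+N_C(y_i)$. Applying (12) with $(a,b,v)=(x_h,y_i,0)$ and with $(a,b,v)=(y_i,x_h,v_i)$, we get

$$\frac\mu2\rho_i^2\le\Phi(y_i)\le\langle v_i,y_i-x_h\rangle-\frac\mu2\rho_i^2.\tag{13}$$

For $i\ge2$, apply (5) to $h$ and the triangle $(y_i,y_{i-1},x_h)$, and bound $I_h(y_i,y_{i-1})$ from below by (12). This gives

$$\Phi(y_i)-\Phi(y_{i-1})\le\langle v_i,y_i-y_{i-1}\rangle+M\rho_i\|y_i-y_{i-1}\|.\tag{14}$$

Put $a_i=si/2$ and $S_i=si(i+1)/4$. Then $S_0=0$, $S_i=S_{i-1}+a_i$ and $a_i^2\le sS_i\le2a_i^2$. Moreover $z_i=z_{i-1}-a_iv_i$, and the first line of (7) is equivalent to

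$$S_{i-1}(y_i-y_{i-1})+a_i(y_i-z_{i-1})=S_i(y_i-w_i).\tag{15}$$

Let $\zeta_i=\|z_i-x_h\|$ and $E_i=S_i\Phi(y_i)+\frac12\zeta_i^2$. Then

$$E_i-E_{i-1}=S_{i-1}\big(\Phi(y_i)-\Phi(y_{i-1})\big)+a_i\Phi(y_i)-a_i\langle v_i,z_{i-1}-x_h\rangle+\frac{a_i^2}2\|v_i\|^2.$$

We insert (13)–(15). For $i=1$, inequality (14) is not needed because $S_0=0$. The result is

$$E_i-E_{i-1}\le S_i\langle v_i,y_i-w_i\rangle+\frac{a_i^2}2\|v_i\|^2-\frac{\mu a_i}2\rho_i^2+M\rho_iS_{i-1}\|y_i-y_{i-1}\|.$$

The test (6) gives $\|d_i-(w_i-y_i)\|\le\delta_i/2$, so $2\langle d_i,w_i-y_i\rangle\ge\|d_i\|^2+\frac34\delta_i^2$. Since $a_i^2\le sS_i$, the first two terms on the right sum to at most $-3S_i\delta_i^2/(8s)$. Bounding the last term by (15), we obtain

$$E_i-E_{i-1}\le-\frac{3S_i}{8s}\delta_i^2-\frac{\mu a_i}2\rho_i^2+M\rho_i\big(S_i\delta_i+a_i\zeta_{i-1}+a_i\rho_i\big).$$

Young's inequality and $sS_i\le2a_i^2$ yield

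$$M\rho_iS_i\delta_i\le\frac{3S_i}{8s}\delta_i^2+\frac43a_i^2M^2\rho_i^2,\qquad M\rho_i\zeta_{i-1}\le\frac\mu4\rho_i^2+\frac{M^2}\mu\zeta_{i-1}^2.$$

Therefore

$$E_i-E_{i-1}\le a_i\Big(-\frac\mu4+M+\frac43a_iM^2\Big)\rho_i^2+\frac{a_iM^2}\mu\zeta_{i-1}^2.\tag{16}$$

By the choice of $n$,

$$450\le\mu S_n=\frac{n(n+1)}{8(1+\ell/\mu)}\le\frac{61\cdot62}{8}<473.$$

Since $a_i\le S_n$ and $M\le\mu/100$, the bracket in (16) is at most $\mu(-0.25+0.01+0.064)<0$. Also $\zeta_{i-1}^2\le2E_{i-1}$, by (13) and $S_0=0$. Thus $E_i\le(1+2a_iM^2/\mu)E_{i-1}$, and

$$E_n\le\exp(2S_nM^2/\mu)E_0\le\exp(0.0946)E_0\le1.1\,E_0.$$

Finally, (13) gives $\rho_n^2\le2E_n/(\mu S_n)\le1.1\,\zeta_0^2/450\le\zeta_0^2/400$. □

Recursive regularization turns this distance estimate into a residual estimate without a logarithmic loss. Below, $c_1,c_2,c_3$ are absolute constants. We count only evaluations of $f$, since there are never more projections than evaluations.

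**Lemma 3.2** *Assume Conditions 3.2 and 3.3. A call of Procedure 3.2, completed or abandoned, uses at most $c_1\sqrt{1+\ell/\mu}$ evaluations. A completed call returns $y\in C$ and $e\in h(y)+N_C(y)$. If also $\mu\ge100M$, then*

$$\|e\|\le\frac\mu2\|y-p\|.$$

*Proof* The mapping $h_j$ has modulus $\mu_j$, so pass $j$ uses at most $122\sqrt{1+\ell/\mu_j}$ evaluations. For $1\le j<m$ we have $\mu_j<2\ell$, and hence $1+\ell/\mu_j\le3\cdot2^{-j}\ell/\mu$. Summing a geometric series and adding two evaluations for (8) gives the cost bound.

By (8), $\mu_m(p_m-y)-h_m(p_m)\in N_C(y)$. Adding $h_m(y)$ gives

$$e_m:=f(y)-f(p_m)\in h_m(y)+N_C(y).$$

Since $h_m=h+\sum_{j=1}^m\mu_{j-1}(\cdot-p_j)$, it follows that $e\in h(y)+N_C(y)$.

Now let $\mu\ge100M$. Write $x_j=x_{h_j}$ and $r_j=\|p_j-x_j\|$. The vector $\mu_j(p_{j+1}-x_{j+1})$ belongs to $(h_j+N_C)(x_{j+1})$, so monotonicity gives $\langle p_{j+1}-x_{j+1},x_{j+1}-x_j\rangle\ge0$. Together with Lemma 3.1, this yields

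$$r_{j+1}\le\|p_{j+1}-x_j\|\le r_j/20.$$

In particular, $r_j\le20^{-j}r_0$ and $\|p_{j+1}-p_j\|\le2r_j$.

For the last step, strong monotonicity and the test (6) give

$$\mu_m\|y-x_m\|\le\|e_m\|\le\frac{\mu_m}2\|y-p_m\|.$$

Hence $\|y-p_m\|\le2r_m$ and $\|e_m\|\le\mu_mr_m$. It follows that $\|y-p_j\|\le2\sum_{i=j}^mr_i\le3\cdot20^{-j}r_0$. Consequently,

$$\|e\|\le\mu r_0\Big(10^{-m}+\frac32\sum_{j\ge1}10^{-j}\Big)\le\frac4{15}\mu r_0,$$

whereas

$$\|y-p\|\ge r_0-\|p_1-x_0\|-\|y-p_1\|\ge\frac45r_0.$$

These two bounds prove the last assertion. □

**Lemma 3.3** *Assume Conditions 3.2 and 3.3. For all $w\in H$ and $\tau>0$, Procedure 3.3 terminates and returns $y\in C$ and $d\in\tau A(y)$ satisfying (9). Apart from abandoned calls, it uses at most*

$$\frac{c_2}\sigma\Big(1+\sqrt{\tau L}+\tau\sqrt{LM}\Big)\tag{17}$$

*evaluations.*

*Proof* If Step 1 returns, then $w-\tau f(w)-y\in N_C(y)$ gives $d\in\tau A(y)$, and the other assertions are clear. Suppose that it does not return.

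*Termination and cost.* In Step 2 we have $\lambda\le\tau$, so the modulus $\mu=1/\tau+1/\lambda$ lies in $[1/\lambda,2/\lambda]$. By Lemma 3.2, (10) holds whenever $1/\lambda\ge100M$. Hence every value of $\lambda$ that is used satisfies

$$1/\lambda\le\theta:=1/\tau+200M.$$

The accepted values of $\lambda$ sum to at most $2\tau/\sigma+\tau$, and the rejected values to at most $2\tau$. Thus the procedure terminates, and the values of $\lambda$ in all completed calls sum to at most $5\tau/\sigma$.

A call with parameter $\lambda$ costs at most

$$c_1\sqrt{1+2\lambda L}\le c_1\lambda\big(\theta+\sqrt{2L\theta}\big).$$

The total is therefore at most $2+(5c_1/\sigma)(\tau\theta+\tau\sqrt{2L\theta})$. Since $M\le\sqrt{LM}$ by Lemma 2.5, this gives (17).

*The output.* Let $B=A+\frac1\tau(\cdot-w)$. After every accepted call, $u\in B(y)$. We claim that

$$V:=\frac{\Lambda^2}2\|u\|^2+\Lambda\langle u,y-w\rangle\le0\tag{18}$$

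throughout. Initially $V=0$. Consider an accepted call, and put $q=(c-y')/\lambda$ and $u'=e+q$. The definition of $c$ gives

$$\frac{\Lambda\Lambda'}\lambda(y'-y)=-\Lambda(y-w)-\Lambda\Lambda'q=-\Lambda'(y'-w)-\Lambda'^2q.$$

We have $\frac{\Lambda\Lambda'}{\lambda}\langle u'-u,y'-y\rangle\ge0$, by monotonicity of $B$ if $\Lambda>0$ and trivially if $\Lambda=0$. Using the two expressions above, this becomes

$$\Lambda'\langle u',y'-w\rangle-\Lambda\langle u,y-w\rangle\le-\Lambda'^2\langle u',q\rangle+\Lambda\Lambda'\langle u,q\rangle.$$

Hence the new value $V'$ satisfies

$$V'-V\le\frac{\Lambda'^2}2\|u'-q\|^2-\frac12\|\Lambda'q-\Lambda u\|^2=\frac{\Lambda'^2}2\Big(\|e\|^2-\frac{\|p-y'\|^2}{\lambda^2}\Big)\le0,$$

by (10). This proves (18), and so $\Lambda\|u\|\le2\|y-w\|$.

At termination $\Lambda\ge2\tau/\sigma$, which gives $\tau\|u\|\le\sigma\|y-w\|$. This is (9) for $d=\tau u+w-y$, and $u\in B(y)$ means that $d\in\tau A(y)$. □

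The rest of this section follows the pattern of [4,26], with the parameter range of [6,7]. We give the proofs because Section 4 needs the constants. Put

$$\kappa=\frac{2-\gamma}\gamma,\qquad\chi=\kappa(1-\alpha)^2-\alpha(1+\alpha),\qquad\Gamma=\frac4{\gamma\sqrt{\chi(1-\alpha)}}.$$

For $\gamma>0$, condition (3) is equivalent to $\chi>0$.

**Lemma 3.4** *Assume Conditions 3.1–3.3. For every $x^*\in SOL(C,f)$, the iterates (11) satisfy*

*(i)* $\|x^{k+1}-x^*\|^2\le\|w^k-x^*\|^2-\kappa\|x^{k+1}-w^k\|^2$;

*(ii)* $(1-\sigma)\|w^k-y^k\|\le\|d^k\|\le\frac2\gamma\|x^{k+1}-w^k\|$.

*Proof* The first inequality in (ii) follows from (9). The other assertions are trivial if $d^k=0$, so let $d^k\ne0$. Squaring (9) gives $2\langle w^k-y^k,d^k\rangle\ge\|d^k\|^2$. Thus $\beta_k\ge1/2$, which proves (ii).

Monotonicity of $A$ gives $\langle d^k,y^k-x^*\rangle\ge0$, so $\langle d^k,w^k-x^*\rangle\ge\beta_k\|d^k\|^2$. Therefore

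$$\|x^{k+1}-x^*\|^2\le\|w^k-x^*\|^2-\gamma(2-\gamma)\beta_k^2\|d^k\|^2,$$

which is (i). □

**Theorem 3.1** *Assume Conditions 3.1–3.3, and let $\inf_k\tau_k>0$. Then every iteration of Algorithm 3.1 uses finitely many evaluations and projections. The sequences $\{x^k\}$ and $\{y^k\}$ converge weakly to the same solution of (1), and*

$$\sum_{k\ge1}\tau_k^2R(y^k)^2\le\sum_{k\ge1}\|d^k\|^2\le\Gamma^2D^2.\tag{19}$$

*Proof* Finiteness and the first inequality in (19) follow from Lemma 3.3. Fix $x^*\in SOL(C,f)$, and put $\varphi_k=\|x^k-x^*\|^2$ and $\Delta_k=\|x^k-x^{k-1}\|^2$. We have

$$\|w^k-x^*\|^2=(1+\alpha_k)\varphi_k-\alpha_k\varphi_{k-1}+\alpha_k(1+\alpha_k)\Delta_k,$$

$$\|x^{k+1}-w^k\|^2\ge(1-\alpha_k)\Delta_{k+1}-\alpha_k(1-\alpha_k)\Delta_k.$$

With $b_k=\alpha_k(1+\alpha_k)+\kappa\alpha_k(1-\alpha_k)$, Lemma 3.4(i) gives

$$\varphi_{k+1}-\alpha_k\varphi_k+\kappa(1-\alpha_k)\Delta_{k+1}\le\xi_k:=\varphi_k-\alpha_k\varphi_{k-1}+b_k\Delta_k.\tag{20}$$

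Since $\alpha_k\le\alpha_{k+1}\le\alpha$,

$$\kappa(1-\alpha_k)-b_{k+1}\ge\kappa(1-\alpha_{k+1})^2-\alpha_{k+1}(1+\alpha_{k+1})\ge\chi.$$

Hence $\xi_{k+1}\le\xi_k-\chi\Delta_{k+1}$. As $\xi_1=\varphi_1$, we get $\varphi_k\le\alpha\varphi_{k-1}+\varphi_1$ for $k\ge2$, and so $\varphi_k\le\varphi_1/(1-\alpha)$ for $k\ge1$. It follows that

$$\chi\sum_{k=1}^n\Delta_{k+1}\le\xi_1-\xi_{n+1}\le\varphi_1+\alpha\varphi_n\le\frac{\varphi_1}{1-\alpha}.$$

Because $\alpha_1=0$, we have $\sum_{k\ge1}\|x^{k+1}-w^k\|^2\le4\sum_{k\ge1}\Delta_{k+1}$. Taking for $x^*$ the solution nearest to $x^1$ and using Lemma 3.4(ii), we obtain (19).

By (20) and Lemma 2.2, $\lim_k\|x^k-x^*\|$ exists for every solution $x^*$. Moreover,

$$w^k-x^k\to0,\qquad y^k-w^k\to0,\qquad A(y^k)\ni d^k/\tau_k\to0.$$

By Lemma 2.1, every weak sequential cluster point of $\{x^k\}$ solves (1). Lemma 2.3 finishes the proof. □

**Remark 3.1** Theorem 3.1 contains [4, Theorem 3.1]. If $\tau_k\equiv\tau<1/L$ and $\sigma\in[\tau L,1)$, then Step 1 of Procedure 3.3 always returns, and (11) is exactly (2).

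The parameter condition (11) of [4] also implies (3). Denote its auxiliary constants by $\delta,\sigma'>0$, and put $\Theta=\alpha(1+\alpha)+\alpha\delta+\sigma'$ and $t=\gamma\delta/2$. That condition gives $\Theta(\alpha+t)\le\kappa t$. Since $\Theta>\alpha(1+\alpha)+\alpha\kappa t$, we get

$$\alpha(1+\alpha)<\kappa\Big(1-\frac\alpha{\alpha+t}-\alpha(\alpha+t)+\alpha^2\Big)\le\kappa(1-\alpha)^2.$$

**Remark 3.2** Eliminating $z_i$ from (7) gives

$$w_{i+1}=y_i+\frac{i-1}{i+2}(y_i-y_{i-1})+\frac{(i+1)(w_i-y_i)-i\,d_i}{i+2}.$$

Thus a pass uses Nesterov's inertial coefficients with a correction along the contraction direction. If $M>0$ and $\ell$ is comparable to $L$, Lemma 3.1 allows this inertia to be kept up for a number of steps of order $\sqrt{L/M}$. The acceleration comes from these passes. The outer inertia $\alpha_k$ affects only the constants in our bounds.

## 4 The algorithm with doubling step sizes and its complexity analysis

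Let $N_k$ be the number of evaluations of $f$ in the first $k$ iterations of Algorithm 3.1, including all rejected and abandoned calls. The computable quantity $\|d^k\|/\tau_k$ bounds $R(y^k)$, so it can serve as a stopping test.

**Theorem 4.1** *Assume Conditions 3.1–3.3, let $M$ be the circulation constant of $f$ on $C$, and take $\tau_k=2^k/L_0$. Then $\{x^k\}$ and $\{y^k\}$ converge weakly to a solution of (1). There is a constant $K$, depending only on $\alpha$, $\gamma$ and $\sigma$, with the following properties.*

*(i) We have $N_1\le KL/L_0$, and whenever $N_k\le N<N_{k+1}$ with $k\ge1$,*

$$R(y^k)\le\frac{\|d^k\|}{\tau_k}\le KD\Big(\frac L{N^2}+\frac{\sqrt{LM}}N\Big).$$

*For each fixed problem, $R(y^k)=o(L/N^2+\sqrt{LM}/N)$ as $N\to\infty$.*

*(ii) For $\varepsilon>0$, put $T=D/\varepsilon+1/L_0$. An iteration with $\|d^k\|/\tau_k\le\varepsilon$ is completed within*

$$K\big(\sqrt{LT}+T\sqrt{LM}\big)$$

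*evaluations of $f$ and at most as many projections.*

*Proof* Weak convergence follows from Theorem 3.1. We first show that

$$N_k\le\frac{c_3}\sigma\Big(\sqrt{\tau_kL}+\tau_k\sqrt{LM}\Big).\tag{21}$$

Since $\tau_jL\ge2$ and the $\tau_j$ double, the bounds (17) for $j\le k$ sum to a quantity of this form.

It remains to count the abandoned calls. In the first $k$ iterations, each has $\mu\ge1/\tau_k$ and $\ell\ge L_0\ge1/\tau_k$. By Lemma 3.2 it costs at most $c_1\sqrt{2\tau_k\ell}$. The values of $\ell$ in these calls are distinct numbers $2^jL_0<L$. Their total cost is therefore at most an absolute constant times $\sqrt{\tau_kL}$. This proves (21). Taking $k=1$ and using $M\le L$ gives the bound on $N_1$.

(i) If $N<N_{k+1}$, then (21) shows that one of $\sqrt{\tau_kL}$ and $\tau_k\sqrt{LM}$ is at least $\sigma N/(4c_3)$. Hence

$$\frac1{\tau_k}\le\Big(\frac{4c_3}\sigma\Big)^2\frac L{N^2}+\frac{4c_3}\sigma\,\frac{\sqrt{LM}}N.$$

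By (19), $\|d^k\|\le\Gamma D$ and $\|d^k\|\to0$. Both rate assertions follow.

(ii) Let $k\ge1$ be the first index with $\tau_k\ge\Gamma D/\varepsilon$. Then $\|d^k\|/\tau_k\le\varepsilon$ and $\tau_k\le2(\Gamma D/\varepsilon+1/L_0)$. Now apply (21). □

Restarts give a linear rate under an error bound, without knowledge of its constant.

**Corollary 4.1** *Assume Conditions 3.1–3.3, and suppose that*

$$\operatorname{dist}(y,SOL(C,f))\le\eta R(y),\quad\forall y\in C.$$

*Start from a point of $C$ with residual at most $\varepsilon_0$. For $j=1,2,\dots$, run the algorithm of Theorem 4.1 until $\|d^k\|/\tau_k\le2^{-j}\varepsilon_0$, and restart it from $y^k$. Put $T_0=\eta+1/L_0$. Then a point with residual at most $\varepsilon\in(0,\varepsilon_0)$ is found within*

$$2K\big(\sqrt{LT_0}+T_0\sqrt{LM}\big)\big\lceil\log_2(\varepsilon_0/\varepsilon)\big\rceil$$

*evaluations.*

*Proof* Run $j$ starts within distance $2^{1-j}\eta\varepsilon_0$ of the solution set. Thus Theorem 4.1(ii) applies to it with $T\le2T_0$. □

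**Remark 4.1** Let $f$ be $\mu$-strongly monotone on $C$, and let $L_0$ be a difference quotient of $f$ at two distinct points of $C$. Then we may take $\eta=1/\mu$, and $\mu\le L_0\le L$. The bound becomes

$$O\Big(\Big(\sqrt{\frac L\mu}+\frac{\sqrt{LM}}\mu\Big)\Big\lceil\log_2\frac{\varepsilon_0}\varepsilon\Big\rceil\Big).$$

The corresponding factor for the extragradient method is $L/\mu$. For saddle problems with equal moduli, the factor above is that of [18] without its additional logarithms. Here no saddle or product structure is required.

## 5 Worst-case examples

We now show that (4) is optimal, already for affine mappings and $C=H$. The examples have their spectrum in

$$\Omega:=[0,L]\cup\{\mathrm it:|t|\le M\}\subset\mathbb C.$$

**Lemma 5.1** *Let $L>0$, $0\le M\le L$ and $n\ge1$, and put*

$$\omega_n=\max\Big\{\frac L{2n^2},\frac{\sqrt{LM}}{11n}\Big\}.$$

*Every complex polynomial $P$ of degree at most $n$ satisfies $\omega_n|P'(0)|\le\max_\Omega|P|$.*

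*Proof* Assume that $|P|\le1$ on $\Omega$. Markov's inequality on $[0,L]$ gives $|P'(0)|\le2n^2/L$. Put $t=M/L$. If $n\sqrt t\le1$, then $\omega_n=L/(2n^2)$ and we are done. So assume that $b:=2n\sqrt t>2$.

For $|z|\le M$, the point $\zeta=1-2z/L$ satisfies

$$|\zeta|+|\zeta^2-1|^{1/2}\le1+2t+2\sqrt{t(1+t)}=\big(\sqrt t+\sqrt{1+t}\big)^2\le\exp(2\sqrt t).$$

By Lemma 2.4, $\log|P|\le b$ on this disc. Also $\log|P|\le0$ on its vertical diameter.

On each of the two open half-discs, the function $\frac4\pi|\operatorname{Re}\arctan(z/M)|$ is harmonic and nonnegative. Its boundary values are $1$ on the open arc and $0$ on the open diameter. The maximum principle for the subharmonic function $\log|P|$ gives

$$\log|P(z)|\le\frac{4b}\pi\big|\arctan(z/M)\big|,\qquad|z|<M.$$

Since $|\arctan\xi|\le\frac43|\xi|$ for $|\xi|\le\frac12$, we get $\log|P|\le1$ on the circle $|z|=M/(2b)$. Cauchy's estimate now yields

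$$|P'(0)|\le\frac{2b\exp(1)}M\le\frac{11n}{\sqrt{LM}}.\qquad\square$$

A *deterministic method with $N$ evaluations* chooses points $z_1,\dots,z_{N+1}$ and returns $z_{N+1}$. Each $z_t$ may depend arbitrarily on the starting point, on $L$, $M$ and $D$, and on $f(z_1),\dots,f(z_{t-1})$.

**Theorem 5.1** *Let $H$ be infinite-dimensional and $C=H$. Let $L,D>0$, $0\le M\le L$ and $N\ge1$. For every deterministic method with $N$ evaluations, there is an affine monotone $L$-Lipschitz mapping $f$, with circulation constant at most $M$ and a zero within distance $D$ of the starting point, such that*

$$\|f(z_{N+1})\|\ge\frac D{30}\Big(\frac L{N^2}+\frac{\sqrt{LM}}N\Big).$$

*Proof* We may take the starting point to be $0$. Put $n=N+1$ and $\omega=\omega_n$.

*A finite-dimensional example.* Give the complex polynomials of degree at most $n$ the maximum norm on $\Omega$. The dual unit ball of this finite-dimensional space is the convex hull of the unimodular multiples of point evaluations. By Lemma 5.1, the functional $P\mapsto\omega P'(0)$ lies in that ball. Hence there are $\zeta_1,\dots,\zeta_m\in\Omega$ and weights $\pi_j\ge0$ with sum $1$ such that

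$$\omega|P'(0)|\le\sum_j\pi_j|P(\zeta_j)|\le\Big(\sum_j\pi_j|P(\zeta_j)|^2\Big)^{1/2},\qquad\deg P\le n.\tag{22}$$

Regard $W=\mathbb C^m$ as a real Hilbert space, and put

$$B=\operatorname{diag}(\zeta_j),\qquad u=D(\sqrt{\pi_j})_{j=1}^m,\qquad b=Bu.$$

Then $B$ is monotone, $\|B\|\le L$, $\frac12\|B-B^*\|\le M$ and $\|u\|=D$.

Let $W_t$ be the real span of $b,Bb,\dots,B^{t-1}b$, with $W_0=\{0\}$. Any $x\in W_N$ equals $Q(B)b$ for a real polynomial $Q$ of degree less than $N$. Then $b-Bx=P(B)u$ with $P(z)=z-z^2Q(z)$, and (22) gives

$$\|Bx-b\|\ge\omega D,\quad\forall x\in W_N.\tag{23}$$

We claim that $\dim W_t=t$ for $t\le N$. Otherwise $W_{t+1}=W_t$ for some $t<N$. This space contains $b$, is invariant under $B$, and lies in the range of $B$, on which $B$ is injective. So $Bx=b$ has a solution in $W_t$, contrary to (23). We can therefore choose an orthonormal basis $v_1,\dots,v_{2m}$ of $W$ with $W_t=\operatorname{span}\{v_1,\dots,v_t\}$ for $t\le N$.

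*Embedding the example.* We construct orthonormal vectors $e_1,\dots,e_{2m}\in H$ while the method runs. They define an isometry $U:W\to H$ by $Uv_i=e_i$, and the mapping

$$f(x)=U(BU^*x-b).$$

When the method presents $z_t$ with $t\le N$, choose $e_t$ orthogonal to $z_1,\dots,z_t$ and $e_1,\dots,e_{t-1}$. All later $e_i$ will also be orthogonal to $z_t$. Thus

$$U^*z_t=\sum_{i<t}\langle z_t,e_i\rangle v_i\in W_{t-1},\qquad BU^*z_t-b\in W_t.$$

So $f(z_t)$ is determined by $e_1,\dots,e_t$ and can be given to the method. Once $z_{N+1}$ is returned, choose the remaining $e_i$ orthogonal to all of $z_1,\dots,z_{N+1}$.

The resulting $f$ is consistent with all the answers. It is monotone and $L$-Lipschitz, and it vanishes at $Uu$, which has norm $D$. By Lemma 2.5(ii), its circulation constant is at most $M$. Since $U^*z_{N+1}\in W_N$, inequality (23) gives

$$\|f(z_{N+1})\|\ge\omega D\ge D\max\Big\{\frac L{8N^2},\frac{\sqrt{LM}}{22N}\Big\}\ge\frac D{30}\Big(\frac L{N^2}+\frac{\sqrt{LM}}N\Big).\qquad\square$$

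**Remark 5.1** In particular, $\sqrt{LM}$ in (4) cannot be replaced by $M$ when only values of $f$ are available. The theorem does not cover methods that are also given a splitting of $f$, as in [17], or a block structure, as in [18]. The example depends on $N$, so there is no conflict with the $o(\cdot)$ assertion of Theorem 4.1.

## 6 Conclusions

For solvable monotone Lipschitz variational inequalities, a long-step predictor removes the restriction $\tau<1/L$ from the weak convergence theorem of Dong, Cho, Zhong and Rassias. With doubling step sizes, the extended algorithm has residual $O(LD/N^2+\sqrt{LM}\,D/N)$. One algorithm thus attains the optimal order for gradients, for general monotone mappings, and for every circulation constant in between, without being told which case it faces. Optimality here refers to deterministic methods using values of $f$ in infinite dimensions.

The rate is proved for the extended algorithm (11), not for the original iteration (2). The absolute constants are large and have not been optimized, and we make no claim about numerical performance.

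## References

1. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
2. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
3. Sun, D.F.: A class of iterative methods for solving nonlinear projection equations. J. Optim. Theory Appl. **91**, 123–140 (1996)
4. Dong, Q.L., Cho, Y.J., Zhong, L.L., Rassias, Th.M.: Inertial projection and contraction algorithms for variational inequalities. J. Glob. Optim. **70**, 687–704 (2018)
5. Moudafi, A., Oliny, M.: Convergence of a splitting inertial proximal method for monotone operators. J. Comput. Appl. Math. **155**, 447–454 (2003)
6. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
7. Alves, M.M., Marcavillaca, R.T.: On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138 (2018)
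8. Babu, F., Irfan, S.S., Yao, J.-C., Zhao, X.: Non-Lipschitz inertial contraction-type method for monotone variational inclusion problems. arXiv:2604.07241 (2026)
9. Yoon, T., Choudhury, S., Greenberg, E., Loizou, N.: Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581 (2026)
10. Shen, L., Kılınç-Karzan, F.: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662 (2026)
11. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: ICML (2021)
12. Lee, S., Kim, D.: Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In: NeurIPS (2021)
13. Cai, Y., Oikonomou, A., Zheng, W.: Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In: ICML (2024)
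14. Boţ, R.I., Csetnek, E.R., Nguyen, D.-K.: Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time. Found. Comput. Math. **25** (2025)
15. Sedlmayer, M., Nguyen, D.-K., Boţ, R.I.: A fast optimistic method for monotone variational inequalities. In: ICML (2023)
16. Lan, G., Ouyang, Y., Zhang, Z.: Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139 (2023)
17. Chen, Y., Lan, G., Ouyang, Y.: Accelerated schemes for a class of variational inequalities. Math. Program. **165**, 113–149 (2017)
18. Wang, Y., Li, J.: Improved algorithms for convex-concave minimax optimization. In: NeurIPS (2020)
19. Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., Gidel, G.: Accelerating smooth games by manipulating spectral shapes. In: AISTATS (2020)
20. Ochoa, D.E., Abdelgalil, M., Poveda, J.I.: On the instability of Nesterov's ODE under non-conservative vector fields. Preprint (2025)
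21. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. **27**, 372–376 (1983)
22. Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092–1125 (2013)
23. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: NeurIPS (2018)
24. Jiang, R., Yoon, T.: Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212 (2026)
25. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59–70 (1999)
26. Alvarez, F.: Weak convergence of a relaxed and inertial hybrid projection-proximal point algorithm for maximal monotone operators in Hilbert space. SIAM J. Optim. **14**, 773–782 (2004)
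27. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
28. Rockafellar, R.T.: On the maximality of sums of nonlinear monotone operators. Trans. Amer. Math. Soc. **149**, 75–88 (1970)
29. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
30. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
31. DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer (1993)
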